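# Universally Robust Misspecification and Self-Justifying Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent with finitely many actions abandons her model when a competitor's Bayes factor exceeds a threshold. Whether a wrong model survives depends on the decision problem. This paper characterizes the finite models that are *universally robust*: for almost every vector of known action costs, they can persist against every competitor from some prior. Suppose the outcome distribution of each action is matched by exactly one parameter. Then, for any discount factor, the universally robust models are exactly the *self-justifying* ones, in which the agent explains an action's outcomes as if she were maximizing its anticipated payoff net of a cost of beliefs. Every other such model is almost surely discarded on an open set of costs, even in favor of arbitrarily close competitors. I also give exact characterizations without identification. For myopic agents in a class of exponential-family models of any dimension, the same condition is necessary and sufficient for actions to settle almost surely at almost all costs. In that case the model survives any diffuse competitor, from any smooth prior, with probability tending to one as the threshold grows.

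**Keywords:** misspecified learning, model switching, self-confirming equilibrium, cyclic monotonicity, motivated beliefs

# 1 Introduction

Some mistakes about the world are common, while their mirror images are rare. One explanation is that people enjoy holding certain beliefs. Another is that some mistakes are harder to discover than others. Ba (2022) formalizes the second explanation. Her agent acts on one model and replaces it when a competitor fits the data sufficiently better. She shows that a model can withstand every competitor exactly when it has a self-confirming equilibrium that absorbs play with positive probability.

This criterion applies to a model together with a decision problem, so it does not yet say which *forms* of misspecification persist. In Ba's application to self-perception, underconfidence is robust on some intervals and fragile on the intervals between them, and a change in the cost of effort moves the intervals. Yet a person carries her self-image from one task to the next, and a firm carries its theory of demand from one market to the next. An error of this kind lasts only if none of these problems exposes it.

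I hold fixed the true environment, the agent's model and her valuation of outcomes, and I vary the known costs of her finitely many actions. A model is *universally robust* if it is globally robust in Ba's sense for almost every cost vector.

The main result is easiest to state for a finite model in which exactly one parameter $\omega(a)$ explains the outcomes of each action $a$. Let $V(a,\omega)$ be the payoff that the agent anticipates from $a$ under $\omega$. For every discount factor, the model is universally robust if and only if there is a function $\Psi$ such that

$$\omega(a)\in\arg\max_\omega\ \{V(a,\omega)-\Psi(\omega)\}\qquad\text{for every action }a. \tag{1}$$

I call such a model *self-justifying*. The agent has no preference over beliefs, and she reaches $\omega(a)$ by Bayes' rule. But (1) is the problem solved by a motivated reasoner, who picks the belief that makes her action look best, subject to a mental cost. Selection by statistical fit therefore leaves in place exactly those errors that look like motivated reasoning.

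The condition can be checked directly. Arrange some actions in a cycle. At each one, record by how much an agent with long experience of that action overrates the next. The model is self-justifying if and only if the total is never positive.

Behind this result is an alternative that holds for all finite models and all discount factors (Theorem 1). Either there is a cost vector at which *every* action can be sustained forever, or there is an open set of costs at which *no* action can. In the first case the model is universally robust. In the second case it is almost surely discarded on that open set, from every prior and at every threshold, by any competitor that removes a fixed fraction of its error. Theorem 2 derives self-justification from this alternative. It also shows how patience matters when several parameters explain the same action. Theorem 3 shows that an agent with many tasks applies the universal test herself. If her model fails the test, the probability that it is robust falls exponentially in the number of tasks.

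These results share a limitation of global robustness, which promises survival only with positive probability and from a favorable prior. Theorem 4 removes this limitation for a myopic agent who learns about a fundamental of any dimension in an exponential family, with payoffs affine in the fundamental. If her model is self-justifying, then for almost all costs and every smooth prior her action settles almost surely. Against any competitor that is itself uncertain about outcomes, the probability that she never switches tends to one as the threshold grows. If her model is not self-justifying, then on an open set of costs it cannot persist at any threshold.

Three applications follow. In Ba's model of self-perception, overconfidence is universally robust and no degree of underconfidence is. With richer technologies, neither need be. In linear models the universally robust errors form a convex cone, which explains why surviving errors need not cancel across people. Finally, an agent can forever overlook the fact that an ally responds to her actions. She cannot overlook the responses of an adversary in every problem, unless they are irrelevant to her choice.

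Section 2 sets out the framework, and Section 3 treats a single decision problem. Section 4 characterizes universal robustness. Section 5 turns to arbitrary priors, Section 6 gives the applications, and Section 7 concludes. Auxiliary lemmas are in Appendix A and the remaining proofs are in Appendix B.

## Related Literature

The closest paper is Ba (2022), from which I take the switching rule and the notion of global robustness. Proposition 1 adapts her Theorem 1 and Corollary 2, and its first part uses her martingale argument. Theorems 1–4 are the contribution of this paper. Cho and Kasa (2015) study model validation by specification tests. Fudenberg and Lanzani (2023) and He and Libgober (2025) let payoffs drive selection among models. Gagnon-Bartsch, Rabin, and Schwartzstein (2020) also ask which errors are stable across decision problems, for an agent who ignores data she considers irrelevant. Here the agent uses all her data. Jin (2026) shows that with a continuum of parameters, the Bayes factor ranks equally well-fitting models by their learning coefficients.

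Theorem 4 contributes to the study of convergence under misspecification that follows Esponda and Pouzo (2016). Heidhues, Kőszegi, and Strack (2018, 2021) and Esponda, Pouzo, and Yamamoto (2021) prove convergence in settings with a one-dimensional parameter. Fudenberg, Lanzani, and Strack (2021) and Frick, Iijima, and Ishii (2023) give stability conditions for a given problem. Within its class, Theorem 4 gives a condition that is necessary and sufficient across problems, in any dimension.

Objectives like (1) are assumed in the theory of motivated beliefs, most directly by Bracha and Brown (2012). See also Brunnermeier and Parker (2005), Caplin and Leahy (2019), and Eliaz and Spiegler (2020). Here the objective is derived from survival under statistical comparison.

Several tools are classical. Lemma 2 is the finite case of the cyclic monotonicity theorems of Rockafellar (1970) and Rochet (1987). Lemma 3 belongs to nonlinear Perron–Frobenius theory (Gaubert and Gunawardena, 2004). Lemma 4 is a form of positional determinacy for mean-payoff games (Ehrenfeucht and Mycielski, 1979). The convergence proof is a stochastic counterpart of the improvement principle for fictitious play (Monderer and Sela, 1997), and it uses an inequality of the kind found in Monderer, Samet, and Sela (1997). I prove the versions that I need.

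# 2 Framework

## 2.1 Objective Environment

In periods $t=0,1,\dots$ an agent with discount factor $\delta\in[0,1)$ chooses $a_t$ from a finite set $\mathcal A$, with $|\mathcal A|\ge2$. Action $a$ produces an outcome $y$ with positive density $q^*(\cdot|a)$ relative to a fixed measure. Her payoff is

$$u(a,y)+s_a .$$

The vector $s\in\mathbb R^{\mathcal A}$ is known to her and collects the subsidies, net of costs, attached to the actions. I call $s$ a *problem*. The function $u(a,\cdot)$ is integrable under $q^*(\cdot|a)$, with mean $v(a)$.

It is convenient to draw in advance an independent i.i.d. sequence of outcomes for each action. The $n$-th play of $a$ reveals the $n$-th term of its sequence. Let $N_t(a)$ be the number of plays of $a$ before period $t$, and let $\mathcal A_\infty$ be the set of actions played infinitely often.

## 2.2 Subjective Models

A model $\theta$ has a parameter set $\Omega$ and positive densities $q(\cdot|a,\omega)$. The following assumption applies to all models outside Section 5.

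**Assumption 1.** *The set $\Omega$ is finite. For all $a$ and $\omega$, the function $u(a,\cdot)$ is integrable under $q(\cdot|a,\omega)$, and $\ln[q^*(\cdot|a)/q(\cdot|a,\omega)]$ is integrable under $q^*(\cdot|a)$.*

Write $V(a,\omega)$ and $K(a,\omega)$ for these two expectations. The first is the anticipated payoff, which I extend linearly to beliefs $\pi\in\Delta\Omega$. The second is the Kullback–Leibler divergence. The *explanations* of action $a$ are

$$\Omega(a):=\{\omega\in\Omega: K(a,\omega)=0\}.$$

The model is correctly specified if one parameter explains every action. It is *identified* if each $\Omega(a)$ is a singleton $\{\omega(a)\}$. A misspecified identified model can account for any one action, but needs different explanations for different actions.

## 2.3 The Switcher's Problem

The agent holds an initial model $\theta$ and a competitor $\theta^c$, each with a full-support prior. She updates both priors on the whole history. The likelihood of $\theta$ is

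$$l_t=\sum_{\omega}\pi_0(\omega)\prod_{\tau<t}q(y_\tau|a_\tau,\omega),$$

and $l^c_t$ is defined in the same way. Let $B_t=l_t^c/l_t$ be the Bayes factor, and fix a threshold $\alpha>1$. She moves from $\theta$ to $\theta^c$ when $B_t>\alpha$, and she moves back when $B_t<1/\alpha$. A *dogmatic modeler* uses $\theta$ in every period.

In each period she takes an action that is dynamically optimal under her current model and posterior, without anticipating later switches. Under $\theta$, let $U_s(a,\pi)$ be the supremum of expected discounted payoffs, multiplied by $1-\delta$, over strategies that begin with $a$. Put

$$U_s(\pi)=\max_aU_s(a,\pi),\qquad A_s(\pi)=\arg\max_aU_s(a,\pi).$$

A policy is a measurable selection from $A_s$.

## 2.4 Persistence of Models

Model $\theta$ *persists* against $\theta^c$ if, with positive probability, it is used in all but finitely many periods. It is *eliminated* by $\theta^c$ if, for all priors, policies and thresholds, it is almost surely used in only finitely many periods.

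Following Ba, $\theta$ is *globally robust at $s$* if it has a prior and a policy under which it persists against every competitor, whatever the competitor's prior and policy.

**Definition 1.** A model is *universally robust* if it is globally robust at Lebesgue-almost every $s\in\mathbb R^{\mathcal A}$.

The negative results do not require the agent to think of the truth. A partial correction is enough.

**Definition 2.** A competitor with divergence $K^c$ is *corrective* if there is $\varepsilon\in(0,1]$ such that every $\omega\in\Omega$ has a counterpart $\omega'$ in the competitor with $K^c(a,\omega')\le(1-\varepsilon)K(a,\omega)$ for all $a$.

Every correctly specified model is corrective. By convexity of the divergence, so is the model with densities $(1-\varepsilon)q+\varepsilon q^*$, which is arbitrarily close to $\theta$. Suppose next that $\theta$ lies in a parametric family that contains the truth, with a convex parameter set on which $K$ is convex. Then moving every parameter a fraction $\varepsilon$ toward the truth also gives a corrective competitor.

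## 2.5 Discussion of Modeling Choices

**Varying costs.** Wages, prices and effort costs differ across tasks without changing the inference problem. Varying $s$ captures these differences. A very low $s_a$ effectively removes $a$ from the menu. Section 4.2 shows that varying $u$ as well would rule out every misspecified identified model.

**Almost every problem.** The null set excludes exact indifference, which can prevent an equilibrium from absorbing play (Ba, 2022, Example 1).

**Exact explanations.** As in Ba's applications, a finite parameter set stands for a grid that contains the values needed to match each action. Section 5 allows a continuum of parameters, where such values are present automatically.

# 3 Self-Confirming Equilibria

Action $a$ is *sustainable* at $s$ if $a\in A_s(\pi)$ for some $\pi\in\Delta\Omega(a)$. It is *strictly sustainable* if $A_s(\pi)=\{a\}$ for some such $\pi$. A sustainable action is a pure self-confirming equilibrium from which the agent also has no wish to experiment.

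**Lemma 1.** *The set of problems at which $a$ is sustainable is closed. For $\pi\in\Delta\Omega(a)$, the following hold.*

1. *$a\in A_s(\pi)$ if and only if $U_s(\pi)=v(a)+s_a$.*
2. *If $a\in A_s(\pi)$, then $a$ maximizes $V(b,\pi)+s_b$ over $b$. The converse holds if $\delta=0$ or $\pi$ is degenerate.*
3. *If $a\in A_s(\pi)$ and $a$ maximizes $s'_b-s_b$ over $b$, then $a\in A_{s'}(\pi)$. If $a$ is the only maximizer, then $A_{s'}(\pi)=\{a\}$.*

Part 3 says that an action remains sustainable when its subsidy rises by at least as much as any other.

**Proposition 1.** *Fix a problem $s$.*

1. *If some action is strictly sustainable, then $\theta$ is globally robust at $s$. From a suitable prior, the agent plays that action forever and never switches with positive probability.*
2. *If no action is sustainable, then every corrective competitor eliminates $\theta$.*

The second part does not assume that behavior converges. It also rules out infinitely many returns to the initial model.

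# 4 Robustness

## 4.1 One Problem Decides All Problems

Suppose every action has an explanation. Define

$$T_a(s):=\min\{x\in\mathbb R: a\text{ is sustainable at }(x,s_{-a})\}.$$

Then $T_a(s)-s_a$ is the smallest bonus, possibly negative, that keeps the agent at $a$ once she has explained its outcomes.

**Theorem 1.** *Fix any $\delta\in[0,1)$. A model is universally robust if and only if there is a problem at which every action is sustainable. If there is no such problem, every corrective competitor eliminates the model on a nonempty open set of problems.*

*More precisely, suppose that every $\Omega(a)$ is nonempty. There are a problem $s^\circ$ and a unique number $\lambda$ such that $T_a(s^\circ)-s^\circ_a=\lambda$ for all $a$. This number satisfies*

$$\lambda=\max_s\min_a\,[T_a(s)-s_a]=\min_s\max_a\,[T_a(s)-s_a]. \tag{2}$$

1. *If $\lambda\le0$, every action is sustainable at $s^\circ$. Whenever $s_a-s_a^\circ$ has a unique maximizer, that action is strictly sustainable at $s$.*
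2. *If $\lambda>0$, no action is sustainable at any $s$ with $\|s-s^\circ\|_\infty<\lambda/2$.*

The theorem exchanges two quantifiers. Every problem has some sustainable action exactly when some problem makes every action sustainable. At the test problem $s^\circ$, all actions are equally hard to sustain, so they stand or fall together. If they stand, any other problem favors some action most relative to $s^\circ$, and that action remains sustainable.

Universal robustness thus comes with history dependence. When $\lambda<0$, there is an open set of problems in which any action can be played forever, depending on the prior.

It also means that a single policy suits all problems. Add $v(a)+s^\circ_a$ to the subsidy of each action $a$. By part 1, in almost every problem the maximizer of the true payoff $v(a)+s_a$ becomes strictly sustainable.

## 4.2 Self-Justification

A *selection* assigns a belief $\pi_a\in\Delta\Omega(a)$ to every action. It is *pure* if all these beliefs are degenerate. Given a selection, let

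$$e(a,b):=V(b,\pi_a)-v(b)$$

be the amount by which experience of $a$ leads the agent to overrate $b$. Note that $e(a,a)=0$.

**Lemma 2.** *For any selection, the following are equivalent.*

1. *For all distinct actions $a^1,\dots,a^n$, with $a^{n+1}=a^1$,*
$$\sum_{i=1}^n e(a^i,a^{i+1})\le0. \tag{3}$$
2. *There is $s^\circ$ such that $V(a,\pi_a)+s^\circ_a\ge V(b,\pi_a)+s^\circ_b$ for all $a,b$.*
3. *There is $\Psi:\Delta\Omega\to\mathbb R$ such that, for every $a$, the belief $\pi_a$ maximizes $V(a,\pi)-\Psi(\pi)$ over $\Delta\Omega$.*

*The function $\Psi$ can be chosen convex and continuous.*

**Definition 3.** A model is *self-justifying* if some selection satisfies these conditions. It is *purely self-justifying* if some pure selection does.

**Theorem 2.** *Let $\theta$ satisfy Assumption 1.*

1. *For every $\delta$, a purely self-justifying model is universally robust, and a universally robust model is self-justifying.*
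2. *If $\delta=0$, then $\theta$ is universally robust if and only if it is self-justifying.*
3. *There is $\bar\delta<1$, depending on the model and the environment, such that for $\delta\ge\bar\delta$ the model is universally robust if and only if it is purely self-justifying.*

An identified model has only one selection, which is pure. Part 1 therefore gives the result announced in the introduction.

**Corollary 1.** *For an identified model and any discount factor, universal robustness is equivalent to (1), and also to (3).*

To see the intuition, suppose that some cycle has a positive total. Costs cancel around a cycle, so they cannot remove the agent's perceived gain from moving along it. Suitable costs then leave her dissatisfied with every action she has come to understand. She keeps changing actions, and thereby collects data that no single parameter explains.

The representation also predicts behavior. Suppose the agent is myopic or the selection is pure, and take the function $\Psi$ constructed in the proof of Lemma 2. Consider a motivated reasoner who chooses an action and a belief jointly to maximize

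$$V(a,\pi)+s_a-\Psi(\pi).$$

She chooses a maximizer of $s_a-s^\circ_a$. By Lemma 1 and Proposition 1, for almost every $s$ the switcher can play this action forever.

The comparison has a limit. The cost $\Psi$ need not be smallest at the truth, and the agent is right about the action she takes. Her beliefs flatter that action relative to the alternatives. The next corollary makes this precise. Call an identified model *inert* if $V(b,\omega(a))-V(b',\omega(a))$ does not depend on $a$ for any $b,b'$. In an inert model, experience never affects how the agent compares actions in the long run.

**Corollary 2.** *In a universally robust identified model, $e(a,b)+e(b,a)\le0$ for all $a,b$. Moreover, $\sum_{a,b}e(a,b)<0$ unless the model is inert. An identified model is inert if and only if all the sums in (3) vanish.*

Two people who share a universally robust error and settle on different actions therefore underrate each other's choices on average, at least weakly.

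Without identification, the gap between parts 2 and 3 of Theorem 2 is real.

**Example 1** (Patience)**.** There are three actions and $u(a,y)=y$. Outcomes are normal with unit variance, and all true means are zero. The model has four parameters, with mean vectors

$$(0,1,-3),\quad(0,-3,1),\quad(-\tfrac12,0,-\tfrac12),\quad(-\tfrac12,-\tfrac12,0).$$

The first two explain action 1. Giving them equal weight makes $e(a,b)$ negative for all $a\ne b$, so the model is universally robust for a myopic agent. Either pure selection has a two-action cycle with total $1/2$. The model is therefore not universally robust for a patient agent.

Finally, suppose we required universal robustness for every $u$. If an identified model is misspecified, then $\omega(a)$ mispredicts the outcomes of $b$ for some $a\ne b$. Set $u(a,\cdot)=0$ and choose a bounded $u(b,\cdot)$ with $e(a,b)>0$. Then (3) fails. Only correctly specified identified models meet this stronger requirement.

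## 4.3 Many Tasks

Suppose the agent performs $N$ tasks in every period. Each is a copy of the environment above, with its own problem $s^j$. Outcomes are independent across tasks given the actions, and payoffs add. She applies the same model to every task but allows each task its own parameter. This gives a model $\theta^N$ with parameter set $\Omega^N$. Her prior may correlate the tasks, and the Bayes factor pools their evidence.

**Theorem 3.** *Fix any $\delta$. Let $s^1,s^2,\dots$ be drawn once, independently, from a distribution with an everywhere positive density.*

1. *If $\theta$ is universally robust, then almost surely $\theta^N$ is globally robust for every $N$.*
2. *Otherwise there is $p>0$ such that, with probability at least $1-(1-p)^N$ over the tasks, every corrective competitor eliminates $\theta^N$.*

The probability that an error is robust thus converges to zero or one as the number of tasks grows. For identified models, the limit is one exactly when the error is self-justifying.

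# 5 Arbitrary Priors

Global robustness allows a prior that starts next to an equilibrium. This section considers a class of models in which self-justification also governs learning that starts far from equilibrium.

**Assumption 2** (Averaging model)**.** *The parameter is $\eta\in\mathbb R^d$, and*

$$q(y|a,\eta)=h(a,y)\exp\big\{w(a)\,[\eta\cdot z(a,y)-\kappa(\eta)]\big\},$$

*where $w(a)>0$ is a scalar and $\kappa:\mathbb R^d\to\mathbb R$ is strictly convex. In addition:*

1. *$\sup_\eta q(y|a,\eta)<\infty$ for all $a$ and $y$.*
2. *For every $a$ there is $\eta(a)$ with $q^*(\cdot|a)=q(\cdot|a,\eta(a))$.*
3. *The anticipated payoff is affine in the mean $\omega=\nabla\kappa(\eta)$ of $z$, so that $V(a,\omega)=r(a)+k(a)\cdot\omega$.*

The agent extracts a signal $z$ from each outcome and attributes it to a fixed fundamental $\omega$. In truth its mean $\omega(a)=\nabla\kappa(\eta(a))$ depends on her action. The class includes normal regressions with one unknown coefficient and a nonzero regressor, and normal models with an unknown vector of intercepts. It also includes every finite-outcome problem in which the agent treats the outcome distribution as unknown and unaffected by her action.

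An averaging model is *self-justifying* if the point beliefs $\omega(a)$ satisfy (3). A prior is *smooth* if its density is proportional to

$$\exp\{n_0[\eta\cdot\mu_0-\kappa(\eta)]+\varphi(\eta)\}.$$

Here $n_0>0$, $\mu_0\in\nabla\kappa(\mathbb R^d)$, and $\varphi$ is bounded with a bounded continuous gradient. The case $\varphi=0$ gives the conjugate priors.

With a continuum of parameters, a competitor that knows the exact outcome distribution defeats even a correct model (see Jin, 2026). I therefore require competitors to face some uncertainty too. A *diffuse competitor* is a prior over profiles $(\eta_a)_{a\in\mathcal A}$ whose marginals have locally bounded densities. It predicts $q(\cdot|a,\eta_a)$ after action $a$. Any dependence across actions is allowed, so the competitor may know exactly how actions shift the parameter. The *unrestricted model* gives the $\eta_a$ independent conjugate priors. It is diffuse and correctly specified.

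**Theorem 4.** *Consider a myopic agent with an averaging model.*

1. *Suppose the model is self-justifying. For every $s$ outside a finite union of hyperplanes and every smooth prior, a dogmatic modeler almost surely ends up repeating a single self-confirming action. For every such $s$ and prior, and every diffuse competitor,*
$$\lim_{\alpha\to\infty}\Pr(\text{the switcher never leaves }\theta)=1.$$
2. *Suppose it is not. On a nonempty open set of problems, and for every smooth prior, a dogmatic modeler almost surely changes her action infinitely often. On that set the model does not persist against the unrestricted model at any threshold.*

If $w$ is constant, the perceived law of $z$ does not depend on the action. Optimal policies are then myopic, and the theorem holds for every $\delta$.

The idea of the first part is as follows. Rank the actions by $s_a-s^\circ_a$, with $s^\circ$ from Lemma 2. On average, the data generated by an action count against every action ranked below it. Consider the lowest-ranked action that is played infinitely often. It loses ground whenever another recurrent action is played, and it can be played again only after it has recovered that ground. So there cannot be another recurrent action. Once behavior has settled, the evidence against the model stays bounded.

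# 6 Applications

The models in this section are finite and identified, so the results hold for every discount factor. In each case I assume that the parameter set contains the explanations $\omega(a)$. Noise terms are standard normal.

## 6.1 Overconfidence and Underconfidence

A worker's payoff is her output $y=g(a,x^*,\omega^*)+\text{noise}$. She is certain that her ability is $\hat x$, while it is really $x^*$. She learns about the scalar fundamental $\omega$.

**Proposition 2.**

1. *Let $\mathcal A\subset\mathbb R$. Suppose $g$ is twice continuously differentiable and strictly increasing in $x$ and $\omega$, with $g_{ax}\le0<g_{a\omega}$. The model is universally robust if and only if $\hat x\ge x^*$.*
2. *Let $\mathcal A$ be any finite set, and let $g=x\,m(a)+\omega\,k(a)$ with $k>0$. The model is universally robust if and only if*
$$(\hat x-x^*)\,[k(a)-k(b)]\left[\frac{m(a)}{k(a)}-\frac{m(b)}{k(b)}\right]\le0\quad\text{for all }a,b.$$

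Part 1 covers the setting of Ba's Proposition 2. There, mild underconfidence is robust, and so is underconfidence on a series of further intervals. These cases depend on the particular costs. By Theorem 3, each of them becomes exponentially unlikely to survive as tasks are added, while overconfidence is unaffected.

Part 2 shows what this asymmetry rests on. Overconfidence is universally robust when actions that rely more on the fundamental rely relatively less on ability. Under the opposite ordering, underconfidence is. If $m/k$ is not monotone in $k$, as can happen when the worker chooses both effort and delegation, then no error about ability is universally robust.

## 6.2 Why Surviving Errors Are Systematic

Let $y\in\mathbb R^d$, let $u(a,y)=p(a)\cdot y$, and let

$$y=f(a)+M(a)\omega+H(a)\beta+\text{noise},$$

where each $M(a)$ is invertible. The truth is $(\omega,\beta)=(0,0)$. The agent is certain of some error vector $\beta$ and learns about $\omega$.

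**Proposition 3.** *The universally robust errors form a polyhedral convex cone. Both $\beta$ and $-\beta$ belong to it if and only if the model with error $\beta$ is inert. A distribution on the cone with a finite mean has a nonzero mean, unless it is concentrated on inert errors.*

Errors may thus be symmetric when they arise and systematic among those that survive.

**Example 2** (Pricing)**.** A seller sets a price vector $a$ and earns $a\cdot y$. Demand is $y=\omega^*-\Gamma^*a+\text{noise}$. She is certain that the slope matrix is $\hat\Gamma$, and she learns the intercepts. With $E=\hat\Gamma-\Gamma^*$, we have $\omega(a)=\omega^*+Ea$, and the sum in (3) equals

$$\sum_i(a^{i+1}-a^i)\cdot Ea^i.$$

This sum is nonpositive for all cycles if and only if $E$ is symmetric and positive semidefinite (Rockafellar, 1970, Section 24). Translating a cycle does not change the sum, so restricting attention to positive prices makes no difference.

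Her model is therefore universally robust on every finite price list exactly when $E$ is symmetric and positive semidefinite. With one product, overestimating price sensitivity is universally robust and underestimating it is not. With several products, an error confined to cross-price effects always fails on some price list.

## 6.3 Allies and Adversaries

Suppose the agent regards the outcome distribution as exogenous, with distinct parameters giving distinct distributions. In truth another party observes her action and chooses

$$\omega(a)\in\arg\max_{\omega\in\Omega}\ \{\rho\,V(a,\omega)-C(\omega)\}.$$

This party is an *ally* if $\rho>0$ and an *adversary* if $\rho<0$.

**Proposition 4.** *Neglect of an ally's response is universally robust. Neglect of an adversary's response is universally robust if and only if the model is inert.*

No restriction on dimension or ordering is needed. A manager can believe forever that a cooperative partner would behave the same way whatever she did. The partner adapts to her choice, which makes that choice look right. An opponent's adaptation makes other choices look better, and in some problems this keeps her moving until she discovers the response.

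# 7 Concluding Remarks

This paper characterizes the forms of misspecification that can survive model comparison across decision problems. For finite identified models, they are the forms in which Bayesian inference mimics self-justification. Long-run beliefs that support a person's choices are therefore not enough to show that she distorts evidence. The same pattern arises among impartial learners who have discarded the errors that their own behavior exposed.

Two questions remain open. I prove the almost-sure conclusion of Theorem 4 only for averaging models. In other models, the beliefs visited on the way to an explanation may matter as much as the explanation itself. I also assume finitely many actions. With a continuum of actions, small continuing adjustments can be informative (see Kaji, Kandori, and Yamamoto, 2026), and persistence may depend on the speed of convergence.

# A Auxiliary Lemmas

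**Lemma 3.** *Let $T:\mathbb R^{\mathcal A}\to\mathbb R^{\mathcal A}$ be nondecreasing, with $T(s+c\mathbf 1)=T(s)+c\mathbf 1$ for all $c\in\mathbb R$. Suppose that $|T_a(s)-\max_{b\ne a}s_b|\le C$ for all $a$ and $s$. Then $T$ is nonexpansive in the sup norm, and $T(s^\circ)=s^\circ+\lambda\mathbf 1$ for some $s^\circ$ and $\lambda$. Any such $\lambda$ satisfies (2).*

*Proof.* Applying $T$ to $s\le s'+\|s-s'\|_\infty\mathbf 1$ gives nonexpansiveness. So for $\rho\in(0,1)$ there is a fixed point $x=T(\rho x)$, and

$$(1-\rho)\|x\|_\infty\le\|T(0)\|_\infty\le C.$$

Let $m=\max_ax_a$. If $x_a<m$, the maximum is attained at some $b\ne a$, and hence $x_a\ge\rho m-C\ge m-2C$. Thus $x-m\mathbf 1$ and $(1-\rho)m$ are bounded uniformly in $\rho$. They satisfy

$$T\big(\rho(x-m\mathbf 1)\big)=(x-m\mathbf 1)+(1-\rho)m\mathbf 1.$$

A convergent subsequence as $\rho\uparrow1$ yields $s^\circ$ and $\lambda$.

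Given $s$, let $a$ maximize $s_a-s^\circ_a$. Then $s\le s^\circ+(s_a-s^\circ_a)\mathbf 1$, so $T_a(s)-s_a\le\lambda$. At a minimizer of $s_a-s^\circ_a$, the reverse inequality holds. Since all coordinates of $T(s^\circ)-s^\circ$ equal $\lambda$, this proves (2). □

**Lemma 4.** *Suppose the sets $\Omega(a)$ are finite and nonempty, and no pure selection satisfies (3). Then there are $s^1$ and $\gamma>0$ such that, for every $a$ and every $\omega\in\Omega(a)$, some $b$ satisfies*

$$V(b,\omega)+s^1_b\ge v(a)+s^1_a+\gamma.$$

*Proof.* Apply Lemma 3 to

$$T^1_a(s)=\min_{\omega\in\Omega(a)}\max_{b\ne a}\,[V(b,\omega)+s_b-v(a)].$$

This gives $T^1(s^1)=s^1+\gamma\mathbf 1$. If $\gamma\le0$, the minimizers form a pure selection satisfying condition 2 of Lemma 2, and hence (3). So $\gamma>0$, and the claim follows. □

The next two lemmas concern averaging models. I use the following standard facts (Barndorff-Nielsen, 1978, Chapter 9; Diaconis and Ylvisaker, 1979, Theorems 1 and 2).

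- The function $\kappa$ is smooth, and $\nabla\kappa$ is a homeomorphism of $\mathbb R^d$ onto an open convex set $\mathcal M$. The signal $z$ lies in the closure of $\mathcal M$ almost surely.
- The conjugate $\kappa^*(x)=\sup_\eta[\eta\cdot x-\kappa(\eta)]$ is continuous and strictly convex on $\mathcal M$.
- For $n>0$ and $\mu\in\mathcal M$, both $1$ and $|\nabla\kappa|$ are integrable against $\exp\{n[\eta\cdot\mu-\kappa(\eta)]\}\,d\eta$.

**Lemma 5.** *Let $x_j\to x\in\mathcal M$ and $n_j\to\infty$. Put $L_j(\eta)=\exp\{n_j[\eta\cdot x_j-\kappa(\eta)]\}$, and let $O$ be a ball centered at $\eta_x=(\nabla\kappa)^{-1}(x)$. Then*

$$n_j^{-1}\ln\int_OL_j\to\kappa^*(x).$$

*Moreover, $\sup_{O^c}L_j$ and $\int_{O^c}L_j$ are both $o(\int_OL_j)$.*

*Proof.* The concave functions $f_j(\eta)=\eta\cdot x_j-\kappa(\eta)$ converge uniformly on the closure of $O$. Their limit has the unique maximizer $\eta_x$, with value $\kappa^*(x)$. This gives the first claim.

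It also gives $\gamma>0$ such that $f_j\le f_j(\eta_x)-\gamma$ on the boundary of $O$ for large $j$. If $R$ is the radius of $O$, concavity implies

$$f_j(\eta)\le f_j(\eta_x)-\gamma|\eta-\eta_x|/R\qquad\text{for }\eta\notin O.$$

So the supremum and the integral over $O^c$ are at most a constant times $\exp\{n_j[f_j(\eta_x)-\gamma]\}$. Comparing this with the first claim completes the proof. □

Write $z_t=z(a_t,y_t)$, and define

$$W_t=\sum_aw(a)N_t(a),\qquad n_t=n_0+W_t,\qquad p_t(a)=\frac{w(a)N_t(a)}{W_t},\qquad\bar\omega_t=\sum_ap_t(a)\omega(a).$$

**Lemma 6.** *Fix a smooth prior and any rule for choosing actions. The posterior mean $\hat\omega_t$ of $\omega$ satisfies*

$$n_t\hat\omega_t=n_0\mu_0+\sum_{\tau<t}w(a_\tau)z_\tau+\xi_t, \tag{4}$$

*where $\xi_t$ is bounded. Almost surely, $\hat\omega_t-\bar\omega_t\to0$ and $\xi_{t+1}-\xi_t\to0$.*

*Proof.* Define $\mu_t\in\mathcal M$ by $n_t\mu_t=n_0\mu_0+\sum_{\tau<t}w(a_\tau)z_\tau$. The posterior density is proportional to

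$$\exp\{n_t[\eta\cdot\mu_t-\kappa(\eta)]+\varphi(\eta)\}.$$

This function and its gradient are integrable, so the gradient integrates to zero. That identity is (4), with $\xi_t$ the posterior mean of $\nabla\varphi$.

The strong law, applied to each action's sequence of outcomes, gives $\mu_t-\bar\omega_t\to0$. Hence $\hat\omega_t-\bar\omega_t\to0$.

The points $\bar\omega_t$ lie in the convex hull of the $\omega(a)$, which is a compact subset of $\mathcal M$. Along any subsequence with $\bar\omega_t\to x$, Lemma 5 and the boundedness of $\varphi$ show that the posterior converges weakly to a point mass at $\eta_x$. Therefore

$$\xi_t-\nabla\varphi\big((\nabla\kappa)^{-1}(\bar\omega_t)\big)\to0.$$

The subtracted term is uniformly continuous in $\bar\omega_t$ on that compact set, and $\bar\omega_{t+1}-\bar\omega_t\to0$. So $\xi_{t+1}-\xi_t\to0$. □

# B Proofs of Results

## B.1 Proof of Lemma 1

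The payoff of a strategy is Lipschitz in $(\pi,s)$ on bounded sets, with a constant that does not depend on the strategy. So $U_s(a,\pi)$ is continuous, and $(s,\pi)\mapsto A_s(\pi)$ has a closed graph. Since $\Delta\Omega(a)$ is compact, the set of problems at which $a$ is sustainable is closed.

Let $\pi\in\Delta\Omega(a)$. Playing $a$ leaves this belief unchanged, so

$$U_s(a,\pi)=(1-\delta)[v(a)+s_a]+\delta U_s(\pi).$$

This proves part 1.

Playing $b$ forever yields $V(b,\pi)+s_b$, so part 1 gives the first claim of part 2. The converse is immediate when $\delta=0$ or there is nothing to learn.

For part 3, put $d=s'-s$. The payoff of a strategy that begins with $b$ rises by at most $(1-\delta)d_b+\delta d_a$. By part 1, for every $b$,

$$U_{s'}(b,\pi)\le v(a)+s'_a-(1-\delta)(d_a-d_b).$$

Playing $a$ forever attains $v(a)+s'_a$. So $a$ is optimal, and no $b$ with $d_b<d_a$ is. □

## B.2 Proof of Proposition 1

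Let $l_t^*=\prod_{\tau<t}q^*(y_\tau|a_\tau)$ and $M_t(\omega)=\prod_{\tau<t}q(y_\tau|a_\tau,\omega)/l^*_t$.

*Part 1.* Suppose $A_s(\pi)=\{a\}$ with $\pi\in\Delta\Omega(a)$. By continuity, $a$ is the only optimal action on a neighborhood of $\pi$. Take the prior $(1-\varepsilon)\pi+\varepsilon\,\mathrm{Unif}(\Omega)$, and fix any competitor.

Consider the history in which $a$ is always played. Along it, $R_t=|\Omega|^{-1}\sum_\omega M_t(\omega)$ and $R_t^c=l^c_t/l_t^*$ are nonnegative martingales that start at one. Ville's (1939) inequality says that such a martingale ever reaches a level $c$ with probability at most $1/c$. Hence the event

$$\sup_tR_t\le\varepsilon^{-1/2}\quad\text{and}\quad\sup_tR^c_t\le(1-\varepsilon)\alpha$$

has probability at least $1-\sqrt\varepsilon-1/[(1-\varepsilon)\alpha]$. This is positive for small $\varepsilon$.

Since $M_t=1$ on the support of $\pi$, we have $l_t/l^*_t=1-\varepsilon+\varepsilon R_t$. On the event above, it follows that $B_t\le\alpha$ for all $t$. It also follows that the posterior stays within total variation distance $\sqrt\varepsilon/(1-\varepsilon)$ of $\pi$. Choose $\varepsilon$ small, independently of the competitor. By induction on $t$, on this event the switcher always plays $a$ and never switches.

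*Part 2.* Define

$$D_t(\omega)=\sum_{a\in\mathcal A_\infty}N_t(a)K(a,\omega).$$

Actions outside $\mathcal A_\infty$ make an eventually constant contribution to $\ln M_t(\omega)$. Actions with $K(a,\omega)=0$ contribute zero. Applying the strong law to the remaining actions gives, almost surely,

$$\ln M_t(\omega)=-(1+o(1))D_t(\omega)+O(1). \tag{5}$$

The same holds for each parameter of the competitor. Let $\Omega_\infty=\bigcap_{a\in\mathcal A_\infty}\Omega(a)$.

Suppose $\Omega_\infty$ is nonempty. Then $M_t(\omega)$ is eventually a positive constant for $\omega\in\Omega_\infty$, and it tends to zero for all other $\omega$. The posterior under $\theta$ therefore converges to some $\pi_\infty\in\Delta\Omega_\infty$. If $\theta$ were used infinitely often, some $a\in\mathcal A_\infty$ would be chosen under $\theta$ infinitely often. The closed graph of $A_s$ would give $a\in A_s(\pi_\infty)$. Then $a$ would be sustainable, contrary to assumption.

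Suppose instead that $\Omega_\infty$ is empty. Then $D_t:=\min_\omega D_t(\omega)\to\infty$. By (5),

$$\ln(l_t/l^*_t)\le-(1+o(1))D_t+O(1).$$

Applying (5) to the counterpart of a minimizing parameter gives

$$\ln(l^c_t/l^*_t)\ge-(1+o(1))(1-\varepsilon)D_t+O(1),$$

with $\varepsilon$ from Definition 2. So $B_t\to\infty$, and $\theta$ is again used only finitely often. □

## B.3 Proof of Theorem 1

Let $C=\max V-\min V$, with the extrema taken over $\mathcal A\times\Omega$.

First suppose that some $\Omega(a)$ is empty. Then $a$ is never sustainable. On the open set where $s_a>\max_{b\ne a}s_b+C$, Lemma 1(2) shows that no other action is sustainable either. By Proposition 1, every corrective competitor eliminates the model there. The true process is a corrective competitor, so the model is not universally robust. The first paragraph of the theorem thus holds in this case.

Now suppose that every $\Omega(a)$ is nonempty. Consider the set of $x$ for which $a$ is sustainable at $(x,s_{-a})$. By Lemma 1, it is closed and contains every number above any of its members. By Lemma 1(2), it contains $\max_{b\ne a}s_b+C$ and contains nothing below $\max_{b\ne a}s_b-C$. Hence $T_a$ is well defined and obeys the bound in Lemma 3. Moreover, $a$ is sustainable at $s$ exactly when $s_a\ge T_a(s)$.

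By Lemma 1(3), lowering the other subsidies preserves sustainability, and so does adding a constant to all subsidies. So $T$ is nondecreasing and commutes with the addition of constants. Lemma 3 now gives $s^\circ$, $\lambda$ and (2).

If $\lambda\le0$, every action is sustainable at $s^\circ$, and Lemma 1(3) gives the rest of part 1. The maximizer of $s_a-s^\circ_a$ is unique outside finitely many hyperplanes. By Proposition 1(1), the model is universally robust.

If $\lambda>0$, nonexpansiveness gives

$$T_a(s)-s_a\ge\lambda-2\|s-s^\circ\|_\infty,$$

which proves part 2. By Proposition 1(2), every corrective competitor eliminates the model on that ball, so it is not universally robust. By the second expression in (2), no problem makes every action sustainable. □

## B.4 Proofs of Lemma 2, Theorem 2 and Corollary 2

*Proof of Lemma 2.* Suppose condition 1 holds. Give the edge from $a$ to $b$ the weight $V(b,\pi_a)-v(a)$. The weight of a cycle equals the sum in (3), so it is nonpositive. Let $s^\circ_a$ be the largest weight of a path that starts at $a$, allowing the empty path. This is finite, because deleting a cycle from a path does not lower its weight. Prefixing the edge from $a$ to $b$ to a path from $b$ shows that

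$$s^\circ_a\ge V(b,\pi_a)-v(a)+s^\circ_b.$$

Since $V(a,\pi_a)=v(a)$, this is condition 2.

Given condition 2, define $\Psi(\pi)=\max_b[V(b,\pi)+s^\circ_b]$, which is convex and continuous. Then $V(a,\pi)-\Psi(\pi)\le-s^\circ_a$, with equality at $\pi_a$. This is condition 3.

Condition 3 implies $e(a,b)\le\Psi(\pi_a)-\Psi(\pi_b)$. Summing around a cycle gives condition 1. □

*Proof of Theorem 2.* By Theorem 1, universal robustness means that there are a problem $s^\circ$ and a selection with $a\in A_{s^\circ}(\pi_a)$ for every $a$. By Lemma 1(2), this implies condition 2 of Lemma 2. It follows from that condition when $\delta=0$ or the selection is pure. This proves parts 1 and 2.

For part 3, it remains to show that a model that is not purely self-justifying fails to be universally robust when $\delta$ is near one. By Theorem 1, we may assume that every $\Omega(a)$ is nonempty. Take $s^1$ and $\gamma$ from Lemma 4. Define

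$$G(a,b,\omega)=V(b,\omega)+s^1_b-v(a)-s^1_a,\qquad\bar G=\max|G|.$$

Let $E_n(a,b)$ be the event that the average payoff from $n$ plays of $b$ exceeds $v(a)+s^1_a+\gamma/2$. By the law of large numbers, there is a single $n$ such that, for all $a$, $b$ and $\omega$,

$$\Pr\nolimits_\omega(E_n(a,b))\ge\tfrac12\quad\text{if }G(a,b,\omega)\ge\gamma,$$

$$\Pr\nolimits_\omega(E_n(a,b))\le\frac{\gamma}{4|\Omega|\bar G}\quad\text{if }G(a,b,\omega)<0.$$

Fix $a$ and $\pi\in\Delta\Omega(a)$. Choose $\omega$ with $\pi(\omega)\ge1/|\Omega|$, and choose $b$ with $G(a,b,\omega)\ge\gamma$. Consider the strategy that plays $b$ for $n$ periods, then plays $b$ forever on $E_n(a,b)$ and $a$ forever otherwise. Every parameter in the support of $\pi$ gives $a$ the payoff $v(a)+s^1_a$. The advantage of this strategy over always playing $a$ is therefore at least

$$-(1-\delta^n)\bar G+\delta^n\sum_{\omega'}\pi(\omega')\Pr\nolimits_{\omega'}(E_n(a,b))\,G(a,b,\omega')\ \ge\ -(1-\delta^n)\bar G+\frac{\delta^n\gamma}{4|\Omega|}.$$

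This is positive for all $\delta\ge\bar\delta$, where $\bar\delta<1$ does not depend on $a$ or $\pi$. By Lemma 1, no action is then sustainable at $s^1$ or in some neighborhood of it. Proposition 1(2) completes the proof. □

*Proof of Corollary 2.* The model is inert exactly when $V(b,\omega(a))$ is the sum of a function of $a$ and a function of $b$. In that case every sum in (3) telescopes to zero, because $v(b)=V(b,\omega(b))$. Conversely, suppose that all these sums vanish, and fix an action $a^0$. Cycles of lengths two and three give $e(a,b)=e(a^0,b)-e(a^0,a)$, so the model is inert.

Now let the model be universally robust. The first claim is (3) for $n=2$. If $\sum_{a,b}e(a,b)=0$, then $e(a,b)=-e(b,a)$ for all pairs. Reversing a cycle then reverses the sign of its total. Since all totals are nonpositive, they all vanish, and the model is inert. □

## B.5 Proof of Theorem 3

The $N$-task environment is an instance of Section 2, so Lemma 1 and Proposition 1 apply to it. The explanations of a profile $(a^j)_{j\le N}$ form the set $\prod_j\Omega(a^j)$.

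*Part 1.* By Theorem 1, almost surely each task $j$ has a strictly sustainable action $a^j$, supported by some belief $\pi^j$. Product beliefs remain product beliefs under updating. On this set of beliefs, the sum of the single-task value functions solves the Bellman equation. Since the bounded solution is unique, this sum is the value function. The value of each first action profile is then also a sum over tasks. So $(a^j)_j$ is the only optimal profile at $\bigotimes_j\pi^j$, and Proposition 1(1) applies.

*Part 2.* Suppose a profile $(a^j)_j$ is sustainable with belief $\pi$. The marginal $\pi^j$ lies in $\Delta\Omega(a^j)$. The agent could follow any single-task strategy in task $j$ while repeating $a^i$ in every other task $i$. By Lemma 1(1), no such strategy is profitable. Hence $a^j$ is sustainable at $s^j$, for every $j$.

The proof of Theorem 1 gives a nonempty open set of problems with no sustainable action. Let $p>0$ be its probability. With probability $1-(1-p)^N$, some $s^j$ lies in this set. Then no profile is sustainable, and Proposition 1(2) applies. □

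## B.6 Proof of Theorem 4

*Part 1, convergence.* The proof of Lemma 2 uses only the numbers $V(b,\omega(a))$ to construct $s^\circ$, so it applies here. Let $\Phi=s-s^\circ$, and exclude the hyperplanes on which two coordinates of $\Phi$ are equal. Condition 2 of that lemma gives

$$V(a,\omega(b))+s_a-V(b,\omega(b))-s_b\le\Phi_a-\Phi_b\qquad\text{for all }a,b. \tag{6}$$

Define $S_t(b)=n_t[V(b,\hat\omega_t)+s_b]$. A dogmatic modeler chooses $a_t$ to maximize $S_t$. Extend $V(b,\cdot)$ affinely to $\mathbb R^d$. By Lemma 6, almost surely,

$$S_{t+1}(b)-S_t(b)=w(a_t)[V(b,z_t)+s_b]+o(1). \tag{7}$$

Fix a path on which (7) holds and the strong law holds for each action's sequence of outcomes. Let $a$ minimize $\Phi$ over $\mathcal A_\infty$, and put

$$Z_t=S_t(a)-\max_bS_t(b)=S_t(a)-S_t(a_t).$$

Since $Z_{t+1}\le S_{t+1}(a)-S_{t+1}(a_t)$, we have $Z_{t+1}\le Z_t+X_t$, where

$$X_t=[S_{t+1}(a)-S_t(a)]-[S_{t+1}(a_t)-S_t(a_t)].$$

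Periods in which $a$ is played have $X_t=0$. Actions outside $\mathcal A_\infty$ contribute finitely many terms. For any $b\in\mathcal A_\infty\setminus\{a\}$, the strong law together with (6) and (7) gives

$$\sum_{\tau<t:\,a_\tau=b}X_\tau\le N_t(b)\,\big[w(b)(\Phi_a-\Phi_b)+o(1)\big]\to-\infty.$$

If such a $b$ existed, then $Z_t\to-\infty$. But $Z_t=0$ in each of the infinitely many periods in which $a$ is played. Hence $\mathcal A_\infty=\{a\}$. By Lemma 6, $\hat\omega_t\to\omega(a)$. So $a$ is optimal at $\omega(a)$ and is self-confirming.

*Part 1, survival.* Compute $B_t$ along the dogmatic modeler's history. Fix a path as above, and let $T$ be such that $a_t=a$ for all $t\ge T$. For $t>T$, let $x_t$ be the average of $z_T,\dots,z_{t-1}$, so that $x_t\to\omega(a)$. Define

$$L_t(\eta)=\exp\{w(a)(t-T)[\eta\cdot x_t-\kappa(\eta)]\}.$$

Let $P_a$ be the competitor's marginal prior for $\eta_a$, and let $\pi_T$ be the posterior density under $\theta$ at time $T$. By Assumption 2(1), the likelihood of the first $T$ outcomes is bounded over all of the competitor's profiles. So there is a finite constant $C_T$, depending on the path, such that

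$$B_t\le C_T\,\frac{\int L_t\,dP_a}{\int L_t(\eta)\,\pi_T(\eta)\,d\eta}.$$

Take a ball $O$ centered at $\eta(a)$. On $O$, the density of $P_a$ is at most some $c_1$, and $\pi_T$ is at least some $c_2>0$. Therefore

$$B_t\le C_T\,\frac{c_1\int_OL_t+\sup_{O^c}L_t}{c_2\int_OL_t}.$$

By Lemma 5, the right side converges to $C_Tc_1/c_2$. Each $B_t$ is finite, so $\sup_tB_t<\infty$ almost surely.

The switcher's history agrees with the dogmatic modeler's until the first period with $B_t>\alpha$. She therefore never switches with probability $\Pr(\sup_tB_t\le\alpha)$. The dogmatic history does not depend on $\alpha$, so this probability tends to one as $\alpha\to\infty$.

*Part 2.* Apply Lemma 4 with $\Omega(a)=\{\omega(a)\}$. It gives an open set of problems at which no action $a$ is optimal at $\omega(a)$. Fix such a problem. If a dogmatic modeler's action settled at $a$, then Lemma 6 would give $\hat\omega_t\to\omega(a)$, and $a$ would be optimal at $\omega(a)$. So her action almost surely never settles.

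Now consider a switcher whose competitor is the unrestricted model. Drop from both likelihoods the common factor $\prod_{\tau<t}h(a_\tau,y_\tau)$. Bounding $l_t$ by the maximal likelihood and using the strong law gives

$$\ln l_t\le W_t\,\kappa^*(\bar\omega_t)+o(t).$$

The likelihood $l_t^c$ is a product over actions. The factors for actions outside $\mathcal A_\infty$ are eventually constant. Applying Lemma 5 to the others gives

$$\ln l^c_t\ge\sum_bw(b)N_t(b)\,\kappa^*(\omega(b))-o(t).$$

Hence, almost surely,

$$\ln B_t\ge W_t\,J(p_t)-o(t),\qquad J(p):=\sum_bp(b)\kappa^*(\omega(b))-\kappa^*\Big(\sum_bp(b)\omega(b)\Big)\ge0. \tag{8}$$

Fix a path on which (8) and the conclusions of Lemma 6 hold, and suppose that $\theta$ is eventually always used. For each horizon, take a most frequently played action and the last period before that horizon in which it was played. This yields an action $a$ and periods $t_j\to\infty$ with $a_{t_j}=a$ and $N_{t_j}(a)\ge t_j/|\mathcal A|-1$. Pass to a subsequence along which $p_{t_j}\to p$. Then $p(a)>0$.

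If $J(p)=0$, strict convexity of $\kappa^*$ implies that $\omega(b)=\omega(a)$ for every $b$ in the support of $p$. Then $\hat\omega_{t_j}\to\omega(a)$ by Lemma 6. Since $a$ is optimal at $\hat\omega_{t_j}$ for large $j$, it is optimal at $\omega(a)$, which is impossible in this problem.

If $J(p)>0$, then (8) gives $B_{t_j}\to\infty$. So $\theta$ is not used at $t_j$ for large $j$, which is again a contradiction. The model therefore does not persist. □

## B.7 Proofs of Propositions 2–4

*Proof of Proposition 2.* For part 1, $V$ has strictly increasing differences in $(a,\omega)$. Two-action cycles then show that (3) requires $\omega(\cdot)$ to be nondecreasing. Conversely, suppose it is nondecreasing. In any matching of actions to the parameters $\omega(a)$, undoing an inverted pair does not lower the sum of anticipated payoffs. So matching each $a$ to $\omega(a)$ maximizes this sum, which gives (3).

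Suppose $\hat x>x^*$. Since $g(a,\hat x,\omega(a))=g(a,x^*,\omega^*)$, we have $\omega(a)<\omega^*$. For $b>a$, the assumptions on the cross derivatives give

$$g(b,\hat x,\omega(a))-g(a,\hat x,\omega(a))<g(b,x^*,\omega^*)-g(a,x^*,\omega^*).$$

Thus $g(b,\hat x,\omega(a))<g(b,x^*,\omega^*)=g(b,\hat x,\omega(b))$, and so $\omega(a)<\omega(b)$. If $\hat x<x^*$, all these inequalities reverse. If $\hat x=x^*$, then $\omega(\cdot)$ is constant. Corollary 1 gives the claim.

For part 2, the same matching argument, with actions ordered by $k$, shows that (3) is equivalent to

$$[k(a)-k(b)]\,[\omega(a)-\omega(b)]\ge0\qquad\text{for all }a,b.$$

Substituting $\omega(a)=\omega^*-(\hat x-x^*)m(a)/k(a)$ gives the stated condition. □

*Proof of Proposition 3.* Here $\omega(a)=-M(a)^{-1}H(a)\beta$, so

$$e(a,b)=p(b)\cdot\big[H(b)-M(b)M(a)^{-1}H(a)\big]\beta.$$

Condition (3) is thus a finite system of homogeneous linear inequalities in $\beta$. Both $\beta$ and $-\beta$ satisfy it exactly when every cycle total vanishes. By Corollary 2, this means that the model is inert.

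By the same corollary, the linear function $\beta\mapsto\sum_{a,b}e(a,b)$ is nonpositive on the cone and negative at its non-inert points. It is therefore negative at the mean of any distribution on the cone that gives these points positive probability. Such a mean is nonzero. □

*Proof of Proposition 4.* If $\rho>0$, then (1) holds with $\Psi=C/\rho$, and Corollary 1 applies.

If $\rho<0$, the optimality of $\omega(b)$ against $b$ gives

$$\rho\,e(a,b)\le C(\omega(a))-C(\omega(b)).$$

Summing around a cycle shows that every total in (3) is nonnegative. So (3) holds exactly when all the totals vanish. By Corollary 2, this is the case exactly when the model is inert. □
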